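# How Few Singular Vectors Does Vanilla SVD Need in the Stochastic Block Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanilla-SVD clusters a graph by projecting the columns of its adjacency matrix onto the top $d$ singular vectors and comparing distances. Mao and Zhang proved that with $d=k$ it recovers the $k$ clusters of the symmetric stochastic block model. We ask how small $d$ can be, for constant edge probabilities and $k=n^{\kappa+o(1)}$ with $0<\kappa<1/2$.

For $\kappa<1/7$, two singular vectors suffice. For $\kappa>1/7$, there is a sharp threshold at $d=c(\kappa)\log^3 n$, with an explicit constant that does not depend on the edge probabilities. In the second regime the algorithm succeeds because of the noise. For $\kappa>1/5$, the same algorithm run on the noiseless mean matrix needs $(1-o(1))k$ singular vectors.

## 1 Introduction

A spectral clustering method must decide how many dimensions to keep. The usual advice is one per cluster, because the signal has rank $k$ and a smaller projection discards part of it. This paper tests that advice in the standard benchmark.

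**Stochastic block model.** We use the symmetric model $\mathsf{SSBM}(V,n,k,p,q)$ of Mao and Zhang [MZ23]. Each of the $n$ vertices independently joins a uniformly random cluster among $V_1,\dots,V_k$. Each pair, loops included, is then an edge independently, with probability $p$ inside a cluster and $q<p$ otherwise. The adjacency matrix is $\widehat G=G+E$, where $G$ is its mean given the partition.

**Vanilla-SVD of rank $d$.** Let $P_{\widehat G_d}$ be the projection onto the top $d$ eigenvectors of $\widehat G$. In our regime these are also its top singular vectors. The clustering step below is the one suggested in [MZ23].

> **Algorithm 1.**
> 1. Compute $\rho_d(u)=P_{\widehat G_d}\widehat G_u$ for every column $\widehat G_u$.
> 2. Build a minimum spanning tree on the points $\rho_d(u)$, delete its $k-1$ longest edges, and output the components.

We call $\rho_d$ *separating* if every distance inside a cluster is smaller than every distance between clusters. A single distance threshold then recovers the partition. If the two kinds of distance differ by a factor of at least 4, then $\rho_d$ is *clear-cut*.

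### 1.1 Motivations: Keeping Too Few Dimensions

Answering a question of Vu [Vu18] in this model, [MZ23] showed that $\rho_k$ is clear-cut. For constant $p$ and $q$, their theorem allows $k$ up to order $\sqrt n/\log^6 n$.

Their proof must handle the fact that the random clusters have slightly different sizes. It treats $G$ as a rank-one perturbation of a block-diagonal matrix and builds a polynomial that flattens the resulting spread of eigenvalues. When $d=k$, this spread is only a technical obstacle. When $d<k$, it decides which directions the algorithm keeps.

One would expect that choice to be bad. Apart from the first, the leading eigenvectors turn out to be nearly the indicators of the few largest clusters, and they put almost no mass on the others. *Can the other clusters still be told apart, and with how many singular vectors?*

### 1.2 Our Results

For $1/7<\kappa<1/2$, define
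$$\beta_*=\min\Big\{1,\sqrt{\tfrac{7\kappa-1}{4\kappa}}\Big\},\qquad e(\beta)=2-2\kappa+2\kappa(\beta_*^2-\beta^2),$$
$$c_{\rm alg}=\max_{0\le\beta\le\beta_*}\kappa^2(1+\beta)^4\Big(4\sqrt{e(\beta)}+2-\sqrt{12(1-\kappa)}\Big)^2,$$
$$c_{\rm sep}=16\kappa^2(1+\beta_*)^4\big(\sqrt{2-2\kappa}+\sqrt{2-\kappa}\big)^2 .$$
One has $0<c_{\rm alg}<c_{\rm sep}<317$. All logarithms are natural.

**Theorem 1.1.** *Fix $0<q<p<1$, $\kappa\in(0,1/2)$ and $\varepsilon>0$. Let $k=n^{\kappa+o(1)}$, and let $D=n^{o(1)}$ be any sequence. With probability $1-o(1)$, the following hold simultaneously for all $1\le d\le D$.*

1. *Let $\kappa<1/7$. Algorithm 1 fails for $d=1$. For $d\ge2$, the representation $\rho_d$ is clear-cut and Algorithm 1 recovers all clusters.*
2. *Let $\kappa>1/7$. Algorithm 1 recovers all clusters if $d\ge(c_{\rm alg}+\varepsilon)\log^3n$, and it fails if $d\le(c_{\rm alg}-\varepsilon)\log^3n$.*
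3. *Let $\kappa>1/7$. The representation $\rho_d$ is separating if $d\ge(c_{\rm sep}+\varepsilon)\log^3n$, and it is not separating if $d\le(c_{\rm sep}-\varepsilon)\log^3n$.*

The success of SVD is usually explained by saying that it filters out noise. At these ranks, removing the noise can make it fail.

**Proposition 1.2.** *In the same setting, let $\kappa>1/5$. There is $c>0$ such that, with probability $1-o(1)$, two distinct clusters $V_a,V_b$ satisfy $P_{G_d}G_u=P_{G_d}G_v$ for all $u\in V_a$, $v\in V_b$ and $d\le k-k^{1-c}$.*

### 1.3 Comparison with Existing Work

**Vanilla spectral algorithms.** The guarantee of [MZ23] uses $k$ eigenvectors. For constant $p,q$, Theorem 1.1 lowers this to $O(\log^3n)$ for up to $n^{1/2-\varepsilon}$ clusters and gives a matching lower bound.

**Fewer than $k$ vectors.** Macgregor and Sun [MS22] prove that fewer than $k$ eigenvectors can work when the clusters are connected in a pattern far from a clique. In the SSBM that pattern is a clique. Macgregor [Mac23] obtains approximate recovery from $O(\log k)$ power-method vectors, which approximate random combinations of *all* $k$ leading eigenvectors. He also tests the top $\log k$ eigenvectors experimentally, without a guarantee. Taing and Levin [TL26] show that too small a dimension prevents consistent estimation of latent positions in dense models. Theorem 1.1 shows that exact clustering can nevertheless survive.

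**Eigenvector perturbation.** Abbe, Fan, Wang and Zhong [AFWZ20] and Fan, Fan, Han and Lv [FFHL22] give entrywise expansions for well-separated eigenvalues. Our eigenvalues have relative gaps of about $\sqrt{k/n}$, and this produces an additional term of nearly the same size as the first-order noise. Li and Peel [LP26] use the splitting of eigenvalues by unequal cluster sizes to study detectability.

### 1.4 Proof Outline and Technical Contributions

Write $s=n/k$, and order the cluster sizes as $s_1\ge s_2\ge\cdots$. Let $\chi_a$ be the unit indicator vector of $V_a$. Index the eigenpairs $(\lambda_i,x_i)$ of $\widehat G$ from $i=0$. For small $i\ge1$ we have $x_i\approx\chi_i$, and for $u\in V_a$ with $a>i$ we show that
$$\lambda_ix_i(u)\approx(\text{size term})+\underbrace{\frac{\sqrt s}{s_i-s_a}\,\chi_a^\top E\chi_i}_{\text{fingerprint term}}+\underbrace{(E\chi_i)(u)}_{\text{noise term}}.$$

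**The size term.** This term moves $V_a$ and $V_b$ apart by about $|s_a-s_b|/k$. The two closest sizes differ by about $\sqrt s/k^2$. So one coordinate separates all clusters when $\sqrt s\gg k^3$, that is, when $\kappa<1/7$.

**The fingerprint term.** The average of the noise term over $V_a$ is only of order $s^{-1/2}$. The small eigenvalue gap amplifies it by $s/(s_i-s_a)\approx\sqrt{s/\log k}$. Each cluster therefore receives its own random shift, of order $1/\sqrt{\log k}$ in every coordinate. These shifts add about $d/\log k$ to squared distances between clusters. The extreme fluctuations of squared distances are of order $\sqrt{d\log n}$, so the two effects balance at $d\asymp\log^3n$.

**Technical contribution.** Because of the amplification, cluster averages of $x_i$ must be computed about $\sqrt s$ times more accurately than single entries. We first remove one vertex, in the spirit of the leave-one-out method of [AFWZ20]. We then feed that estimate into a second argument that removes a whole cluster. The preliminary step of locating the eigenvalues follows the method of Huang [Hua18].

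### 1.5 Discussion and Future Directions

The theorem is asymptotic, and $c_{\rm alg}\log^3n$ is smaller than $k$ only for very large $n$. The lower bounds concern Algorithm 1 and distance thresholding, and another clustering step might need fewer coordinates. We do not treat sparse graphs, the case $\kappa=1/7$, or ranks between $n^{o(1)}$ and $k$.

## 2 Preliminaries

**Notations.** Put
$$L=\log n,\quad \gamma=p-q,\quad \sigma^2=q(1-q),\quad \theta=\sqrt{k/s}+k^{-1/2}=n^{-\Omega(1)}.$$
We may assume that $D$ is an integer with $D\ge L^4$, and we set $\zeta=1/(D^2L)$. Let $\chi_0=\mathbf 1/\sqrt n$ and $Y_i(u)=\lambda_ix_i(u)$. Define
$$\Delta(u,v)=\sigma^{-2}\|\rho_d(u)-\rho_d(v)\|^2=\sigma^{-2}\sum_{i=0}^{d-1}\big(Y_i(u)-Y_i(v)\big)^2 .$$

Three statistics of $\Delta$ matter:

- $\mathsf{out}$ is its minimum over pairs in different clusters;
- $\mathsf{diam}$ is its maximum over pairs in the same cluster;
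- $\mathsf{con}$ is the least $r$ such that each cluster is connected by its own pairs with $\Delta\le r$.

Clearly $\mathsf{con}\le\mathsf{diam}$, and $\rho_d$ is separating exactly when $\mathsf{diam}<\mathsf{out}$. By Kruskal's construction of the spanning tree, Algorithm 1 succeeds if $\mathsf{con}<\mathsf{out}$ and fails if $\mathsf{con}>\mathsf{out}$.

An event has *overwhelming probability* if it fails with probability $O(n^{-K})$ for every $K$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for each fixed $\delta>0$ we have $|X|\le n^\delta Y$ with overwhelming probability, uniformly in all indices. This notation absorbs powers of $L$, $D$ and $1/\zeta$.

**Proposition 2.1 (Concentration).** *Let $X$ have independent centered coordinates bounded by 1.*

1. *(Hoeffding; Hanson–Wright [Ver18].) For fixed $v$ and $B$, we have $\langle X,v\rangle\prec\|v\|$ and $X^\top BX-\mathbb E X^\top BX\prec\|B\|_F$.*
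2. *(Talagrand [Tal95].) If $F$ is convex and 1-Lipschitz, then $\Pr[|F(X)-\mathbb EF(X)|>t]\le Ce^{-ct^2}$.*

*Moreover, $\|E\|\le C_0\sqrt n$ with probability $1-O(e^{-n})$ [Ver18].*

**Proposition 2.2 (Gaussian coupling [KMT75]).** *A centered $\mathrm{Bin}(m,q)$ variable $S$ can be coupled with a standard normal $g$ so that $\Pr[|S-\sigma\sqrt m\,g|>C\log m+t]\le Ce^{-ct}$ for all $t>0$. The constants depend only on $q$.*

**Proposition 2.3 (Gaussian estimates).** *Let $g$ be a standard Gaussian vector in $\mathbb R^m$.*

1. *(Moderate deviations.) If $m/L\to\infty$ and $t>0$ is fixed, then*
$$\Pr\big[\pm(\|g\|^2-m)\ge2t\sqrt{mL}\big]=n^{-t^2+o(1)},\qquad \Pr\big[g(1)\ge t\sqrt{L/m}\,\|g\|\big]=n^{-t^2/2+o(1)}.$$
2. *(Anderson [And55].) If $X$ has independent Gaussian coordinates with arbitrary means and variances at least $v$, then $\Pr[\|X\|^2\le r]\le\Pr[v\|g\|^2\le r]$.*
3. *(Birgé [Bir01].) For fixed $z$, we have $\Pr\big[\|g-z\|^2\le m+\|z\|^2-2\sqrt{(m+2\|z\|^2)t}\big]\le e^{-t}$.*
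4. *(Hypercontractivity [Nel73].) If $g,g'$ are standard Gaussian vectors with correlation $1/2$, then $\Pr[g\in S,\,g'\in S]\le\Pr[g\in S]^{4/3}$ for every measurable $S$.*

## 3 Analysis of Rank-$d$ Vanilla SVD

Call the partition *regular* if
$$\max_a|s_a-s|\le\sqrt{2s\log k},\qquad s_{D+1}\ge s+(1-o(1))\sqrt{2s\log k},\qquad \min_{i\le D}(s_i-s_{i+1})\ge\zeta\sqrt s .$$
Put
$$\beta_a=\frac{\max\{0,s-s_a\}}{\sqrt{2s\log k}},\qquad N(\beta,\ell)=k^{2-2\beta^2}\min\{1,\ell/\sqrt s\}.$$
The constant $\beta_*$ is chosen so that $N(\beta,k)=n^{2\kappa(\beta_*^2-\beta^2)+o(1)}$ when $\kappa>1/7$.

**Lemma 3.1 (Cluster sizes).** *The partition is regular with probability $1-o(1)$. Fix $\beta\in[0,1]$, and let $\ell=\ell_n\ge1$.*

1. *The expected number of pairs $a\ne b$ with $|s_a-s_b|<\ell$ and $\beta_a^2+\beta_b^2\ge2\beta^2$ is at most $n^{o(1)}N(\beta,\ell)$.*
2. *If $N(\beta,\ell)\ge n^{\Omega(1)}$, then with probability $1-o(1)$ at least $n^{-o(1)}N(\beta,\ell)$ pairs have $|s_a-s_b|<\ell$ and both sizes within $\sqrt s$ of $s-\beta\sqrt{2s\log k}$.*

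The proof is in Appendix A. From now on we condition on a regular partition. For $1\le i\le D$ and $a,b>i$, define
$$\tau_{ia}=\frac{\sqrt s}{s_i-s_a},\qquad \Gamma_i=\frac1\gamma\sum_{a>i}\tau_{ia},\qquad \mu_i(a,b)=\frac{(s_b-s_a)\tau_{ia}\tau_{ib}}{\Gamma_i}.$$
Regularity gives $cL^{-1/2}\le\tau_{ia}\le1/\zeta$. Hence
$$\Gamma_i=kn^{o(1)},\qquad |\mu_i(a,b)|=n^{o(1)}|s_a-s_b|/k.\tag{1}$$
Finally, let $Z_{ui}=(E\chi_i)(u)$ for $i\ge0$, and let $W_{ia}=\chi_a^\top E\chi_i$. Both are $O_\prec(1)$.

**Lemma 3.2 (Eigenvector expansion).** *Let $u\in V_a$, $v\in V_b$ and $0\le i\le D$. Choose the sign of $x_i$ so that $\langle x_i,\chi_i\rangle\ge0$.*

1. *If $a=b$ or $i=0$, then $Y_i(u)-Y_i(v)=Z_{ui}-Z_{vi}+O_\prec(\theta)$.*
2. *If $a=i\ne b$, then $Y_i(u)-Y_i(v)\ge\gamma\sqrt s/2$ with overwhelming probability.*
3. *If $a,b>i\ge1$, then*
$$Y_i(u)-Y_i(v)=(1+O_\prec(\theta))\mu_i(a,b)+\tau_{ia}W_{ia}-\tau_{ib}W_{ib}+Z_{ui}-Z_{vi}+O_\prec(\theta).$$

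We prove this lemma in Section 4. The rest of this section derives the main results from it.

### 3.1 A Gaussian Model for the Representation

Fix $d\le D$ and a small constant $\delta>0$ with $\theta\le n^{-3\delta}$. For $d\ge2$, call two distinct clusters $a,b$ *far* if $\min(a,b)<d$ or $|s_a-s_b|\ge kn^\delta$. Lemma 3.2 and (1) show that, with overwhelming probability,
$$\Delta(u,v)\ge n^\delta\quad\text{whenever $u,v$ lie in far clusters.}\tag{2}$$

**Lemma 3.3.** *On an extended probability space there are independent standard Gaussian vectors $f_a,g_u\in\mathbb R^{d-1}$, for $a\ge d$ and $u\in V_d\cup\dots\cup V_k$, such that for $1\le i<d$,*
$$Z_{ui}=\sigma g_u(i)+O_\prec(\theta),\qquad W_{ia}=\sigma f_a(i)+O_\prec(\theta).$$

*Proof.* These $Z_{ui}$ are normalized centered binomials built from disjoint entries of $E$. Couple each one independently to a standard normal $g_u^\circ(i)$ by Proposition 2.2. The errors $Z_{ui}-\sigma g_u^\circ(i)$ are independent, centered, and subexponential at scale $O(L/\sqrt s)$.

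Since $W_{ia}=s_a^{-1/2}\sum_{u\in V_a}Z_{ui}$, Bernstein's inequality gives the second estimate with $f_a=s_a^{-1/2}\sum_{u\in V_a}g_u^\circ$. Take fresh independent copies $f_a'$, and set $g_u=g_u^\circ+(f'_a-f_a)/\sqrt{s_a}$ for $u\in V_a$. A Gaussian sample mean is independent of the residuals. Hence the $g_u$ are independent standard Gaussians, independent of the $f_a$. ∎

Define the fingerprint difference $F_{ab}(i)=\tau_{ia}f_a(i)-\tau_{ib}f_b(i)$. Let $a,b\ge d$ be equal or not far, and let $u\in V_a$, $v\in V_b$. With overwhelming probability,
$$\sigma^{-1}\big(Y_i(u)-Y_i(v)\big)_{1\le i<d}=\sigma^{-1}\mu(a,b)+F_{ab}+g_u-g_v+O(n^{-\delta})\tag{3}$$
in Euclidean norm. If $|s_a-s_b|<kn^{-\delta}$, then also $\|\mu(a,b)\|\le n^{-\delta/2}$.

### 3.2 Distances at Large Rank

**Lemma 3.4.** *Let $\kappa>1/7$ and $\varepsilon>0$. Outside a set of partitions of probability $o(1)$, each $d\in[L^{3/2},D]$ satisfies the following with conditional probability $1-n^{-\Omega(1)}$:*
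$$\mathsf{diam}=2d+\big(4\sqrt{2-\kappa}\pm\varepsilon\big)\sqrt{dL},\qquad \mathsf{con}=2d+\big(2-\sqrt{12(1-\kappa)}\pm\varepsilon\big)\sqrt{dL},$$
$$\mathsf{out}=2d+\min_{0\le\beta\le\beta_*}\Big\{\frac{d}{\kappa(1+\beta)^2L}-4\sqrt{e(\beta)dL}\Big\}\pm\varepsilon\Big(\sqrt{dL}+\frac dL\Big).$$

*Proof.* Take $\delta$ small in terms of $\varepsilon$ and $\kappa$. Given the partition, each conclusion below holds with probability $1-n^{-\Omega(1)}$.

By Hoeffding's inequality, every $Z_{ui}^2$ is $O(L)=o(\sqrt{dL})$. We may therefore ignore coordinate 0, and inside a cluster $V_a$ with $a<d$ we may also ignore coordinate $a$. The remaining $Z_{ui}$ with $u\in V_a$ are independent, so they can be coupled to Gaussians as in Lemma 3.3. Thus inside every cluster
$$\Delta(u,v)=\|g_u-g_v\|^2+o(\sqrt{dL}),$$
where the $g_u$ of that cluster are independent standard Gaussians of dimension $d-O(1)$. The clusters $a<d$ will enter only through union bounds. By Proposition 2.3(1), all vertices satisfy
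$$\big|\|g_u\|^2-d\big|\le(2+\delta/2)\sqrt{dL}.\tag{4}$$

**Claim 3.5.** *Let $\mathcal P$ be a set of unordered pairs $\{a,b\}$ with $a,b\ge d$, determined by the partition, where $a=b$ is allowed. Let $0<t\le\sqrt2$ satisfy $|\mathcal P|s^2\ge n^{t^2+\Omega(1)}$. Over $u\in V_a$, $v\in V_b$, $u\ne v$ and $\{a,b\}\in\mathcal P$, the quantity $\|g_u-g_v\|^2-2d$ takes a value at most $-(4t-o(1))\sqrt{dL}$ and a value at least $(4t-o(1))\sqrt{dL}$.*

To prove the claim, call $u$ *short* if $\|g_u\|^2\le d-t\sqrt{dL}$. Since $t^2/4<1-\kappa$, Chernoff's bound gives $sn^{-t^2/4+o(1)}$ short vertices in each cluster. So there are $|\mathcal P|s^2n^{-t^2/2+o(1)}$ eligible pairs of short vertices.

Condition on all the norms. By rotation invariance, the events $\{\cos\angle(g_u,g_v)\ge t\sqrt{L/d}\}$ are pairwise independent. Each has probability $n^{-t^2/2+o(1)}$, so by Chebyshev's inequality one of them occurs for an eligible short pair. With (4), this gives the small value. Reversing both signs gives the large value and proves the claim.

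**The diameter.** There are $n^{2-\kappa+o(1)}$ pairs inside clusters, and each $g_u-g_v$ is $N(0,2I)$. Proposition 2.3(1) and a union bound give the upper bound. Claim 3.5 with $\mathcal P=\{\{a,a\}:a\ge d\}$ gives the lower bound.

**The connectivity radius.** Let $t=\sqrt{(1-\kappa)/3-\delta}$. Join two vertices of a cluster if
$$\|g_u-g_v\|^2\le2d+(2+\delta-6t)\sqrt{dL}.$$
Call $v$ a *core* vertex if $\|g_v\|^2\le d-2t\sqrt{dL}$.

Given $g_u$ satisfying (4), split $g_v$ into its independent components along $g_u$ and orthogonal to it. With probability at least $n^{-2t^2-t^2-o(1)}$, the first component lies in $[2t\sqrt L,2t\sqrt L+1]$ and $v$ is a core vertex. In that case $u$ and $v$ are joined. Since $3t^2<1-\kappa$, every vertex has a core neighbor.

Next fix two core vertices $u,u'$ of one cluster. With probability $n^{-t^2-o(1)}$, a third vertex $v$ is a core vertex and has inner product at least $-3\sqrt d$ with both $g_u$ and $g_{u'}$. Its squared distance to each is then at most $2d-(4t-o(1))\sqrt{dL}$. Since $t<1$, it is joined to both. Any two core vertices of a cluster therefore have a common neighbor. Every cluster is connected, which proves the upper bound.

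For the lower bound, consider the vertices in clusters $a\ge d$ with $\|g_u\|^2-d$ between $(2-\delta)\sqrt{dL}$ and $3\sqrt{dL}$. Their number is binomial with mean $n^{\Omega(1)}$, so it is at least half its mean. Given such a $g_u$, Proposition 2.3(3) bounds by $n^{-\delta+o(1)}$ the probability that its cluster has another vertex within squared distance
$$2d+\big(2-\delta-\sqrt{12(1-\kappa+\delta)}\big)\sqrt{dL}.$$
By Markov's inequality, one of these vertices has no such neighbor.

**Lower bound on $\mathsf{out}$.** By (2), only clusters that are not far matter. Put $\beta_{ab}=\sqrt{(\beta_a^2+\beta_b^2)/2}$. Regularity gives $\tau_{ia}^2\ge1/(2(1+\beta_a)^2\log k)$. The function $y\mapsto(1+\sqrt y)^{-2}$ is convex. So the independent coordinates of $F_{ab}+g_u-g_v$ have variance at least
$$2+\frac1{(1+\beta_{ab})^2\log k}.$$

Group the cluster pairs that are not far by $\beta_{ab}\in[\beta,\beta+\delta)$, where $\beta\in\delta\mathbb Z\cap[0,1]$. By Lemma 3.1(1), outside a set of partitions of probability $o(1)$, each group has at most $n^{2\kappa(\beta_*^2-\beta^2)+2\delta}$ pairs. A nonempty group therefore has $\beta^2\le\beta_*^2+\delta/\kappa$ and contains at most $n^{e(\beta)+3\delta}$ pairs of vertices. By (3) and Proposition 2.3(1),(2), all of them satisfy
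$$\Delta(u,v)\ge\Big(2+\frac1{(1+\beta+\delta)^2\log k}\Big)\Big(d-2\sqrt{(e(\beta)+4\delta)dL}\Big).$$
For small $\delta$, this is the required bound.

**Upper bound on $\mathsf{out}$.** Fix $\beta$ in a fine finite grid of $[0,\beta_*)$, and take $\delta$ small in terms of the grid. Lemma 3.1(2) with $\ell=kn^{-\delta}$ supplies a set $\mathcal P$ of pairs of distinct clusters with $|\mathcal P|s^2\ge n^{e(\beta)-\delta-o(1)}$.

For these pairs, $a,b>D$ and $\mu(a,b)$ is negligible. Also $\tau_{ia}^2+\tau_{ib}^2=(1+o(1))/(\kappa(1+\beta)^2L)$, uniformly in $i\le D$. Since $d\gg L$, Gaussian tail bounds give
$$\|F_{ab}\|^2=\frac{(1+o(1))d}{\kappa(1+\beta)^2L},\qquad \langle F_{ab},g_u-g_v\rangle=O(\sqrt d)$$
for all these pairs and all $u,v$. Now apply (3) and Claim 3.5 with $t^2=e(\beta)-2\delta$. ∎

### 3.3 Failure at Small Rank

**Lemma 3.6.** *Suppose that $d=1$, or that $\kappa>1/7$ and $d\le L^{3/2}$. Outside a set of partitions of probability $o(1)$ that does not depend on $d$, we have $\mathsf{con}>\mathsf{out}$ with conditional probability $1-n^{-\Omega(1)}$.*

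*Proof.* If $d=1$, take any two clusters $a,b$. Otherwise take a pair given by Lemma 3.1(2) with $\beta=0$ and $\ell=kn^{-\delta}$. Then $\tau_{ia}^2,\tau_{ib}^2=O(1/L)$, so $\|F_{ab}\|^2=O(\sqrt L)$ with probability $1-O(1/n)$. Condition on such an $F_{ab}$.

Coordinate 0 must now be included. For $u\in V_a\cup V_b$, delete from the sum $Z_{u0}$ the terms indexed by $V_1,\dots,V_{d-1},V_a,V_b$, and renormalize. This changes it by $O_\prec(k^{-1/2})$. The new sums are independent of each other and of the variables in Lemma 3.3, so Proposition 2.2 couples them to one more Gaussian coordinate.

Up to errors $O(n^{-\delta/2})$, the distances $\sqrt\Delta$ on $V_a\cup V_b$ are therefore those between the points $g_u+z$ for $u\in V_a$ and $g_v$ for $v\in V_b$. Here the $g$'s are independent standard Gaussians in $\mathbb R^d$, and $z=(0,F_{ab})$.

Let $H(r)=\Pr[\|g_u-g_v\|\le r]$. Define $r_1$ by $H(r_1)=s^{-1.1}$, and put $r=\max\{r_1,n^{-\delta/4}\}$.

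*Some point of $V_a$ has no other point of $V_a$ within distance $r$.* If $r=r_1$, a fixed vertex has this property with probability $1-O(s^{-0.1})$. Otherwise take the point with the largest coordinate 0. Given the second largest value $y$, the largest is a standard normal conditioned to exceed $y$. The normal hazard rate at $y$ is at most $|y|+1$. So the gap is at most $r$ with probability $O(r\sqrt L)=n^{-\Omega(1)}$.

*Some pair in $V_a\times V_b$ is within distance $r'=(1-\frac1{2d})r$.* Let $\pi$ be the probability of this for one pair. The ball is symmetric and the Gaussian density is radially decreasing, so
$$\pi\ge e^{-\|z\|^2/4}H(r')\ge e^{-\|z\|^2/4}\big(1-\tfrac1{2d}\big)^dH(r)\ge s^{-1.1-o(1)}.$$
Two differences that share a vertex have correlation $1/2$. By Proposition 2.3(4), the number $X$ of such pairs satisfies
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}=O\Big(\frac1{s^2\pi}+\frac{1}{s\pi^{2/3}}\Big)=n^{-\Omega(1)}.$$
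Hence $X>0$ with the required probability. Since $r-r'\gg n^{-\delta/2}$, we get $\mathsf{con}>\mathsf{out}$. ∎

### 3.4 Putting It Together

*Proof of Theorem 1.1.* There are only $n^{o(1)}$ ranks, so all the conditional estimates above hold simultaneously with probability $1-o(1)$.

Let $\kappa<1/7$. For small $\delta$,
$$N(0,kn^\delta)\le n^{(7\kappa-1)/2+\delta+o(1)}=n^{-\Omega(1)}.$$
By Lemma 3.1(1), all pairs of clusters are far. For $d\ge2$, (2) gives $\mathsf{out}\ge n^\delta$, while Lemma 3.2(1) gives $\mathsf{diam}\prec1$. So $\rho_d$ is clear-cut. Lemma 3.6 handles $d=1$.

Let $\kappa>1/7$. Lemma 3.6 handles $d\le L^{3/2}$. For larger $d$, write $d=y^2L^3$. By Lemma 3.4, for any fixed $\varepsilon'>0$,
$$\frac{\mathsf{out}-2d}{\sqrt{dL}}=\phi(y)\pm\varepsilon'(1+y),\qquad \phi(y)=\min_{0\le\beta\le\beta_*}\Big\{\frac y{\kappa(1+\beta)^2}-4\sqrt{e(\beta)}\Big\}.$$
The function $\phi$ increases with slope at least $1/(4\kappa)$. It takes the value $r$ at
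$$y=\max_{0\le\beta\le\beta_*}\kappa(1+\beta)^2\big(4\sqrt{e(\beta)}+r\big).$$
To compare with $\mathsf{con}$, take $r=2-\sqrt{12(1-\kappa)}$. This gives $y^2=c_{\rm alg}$.

To compare with $\mathsf{diam}$, take $r=4\sqrt{2-\kappa}$. Since $e(\beta)\ge1$, the expression being maximized has logarithmic derivative at least $\frac2{1+\beta}-\frac12>0$. The maximum is therefore at $\beta_*$, which gives $y^2=c_{\rm sep}$. Taking $\varepsilon'$ small finishes the proof. ∎

*Proof of Proposition 1.2.* Since $\kappa>1/5$, we have $N(\beta,1)\ge n^{\Omega(1)}$ for some fixed $\beta>0$. Lemma 3.1(2) gives two clusters with
$$s_a=s_b\le s-\beta\sqrt{2s\log k}+\sqrt s.$$
By the Chernoff and Markov inequalities, with probability $1-o(1)$ at most $k^{1-\beta^2/2}$ clusters are this small.

For $u\in V_a$ and $v\in V_b$, the vector $G_u-G_v=\gamma(\mathbf 1_{V_a}-\mathbf 1_{V_b})$ is an eigenvector of $G$ with eigenvalue $\gamma s_a$. Since $G\succeq\gamma\sum_cs_c\chi_c\chi_c^\top$, at least $k-k^{1-\beta^2/2}$ eigenvalues of $G$ are strictly larger. For $d$ up to this number, $P_{G_d}(G_u-G_v)=0$. ∎

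## 4 Proof of Lemma 3.2: Leaving Out a Vertex and a Cluster

Let $c_t$ be the $t$-th moment of the standard semicircle law. For $\lambda\in[\gamma s/2,2\gamma s]$, put
$$m(\lambda)=\sum_{t\ge0}c_t(n\sigma^2)^{t/2}\lambda^{-t-1},\qquad \nu(\lambda)=1/m(\lambda).$$
The semicircle equation reads $\lambda=\nu+n\sigma^2/\nu$. In particular, $\lambda/\nu=1+O(k/s)$ and $\nu'(\lambda)=1+o(1)$.

Fix $1\le i\le D$, and let $\Lambda=\gamma s_i+n\sigma^2/(\gamma s_i)$. Let $T$ be empty, a single vertex, or a cluster $V_a$ with $a>i$. Delete the rows and columns in $T$ from $\widehat G$ and $E$, and call the results $A$ and $E'$. Let $(\lambda_j',y_j)_{j\ge0}$ be the eigenpairs of $A$ in decreasing order. We pad vectors with zeros when needed.

**Lemma 4.1 (Location).** *With overwhelming probability and suitable signs:*

1. *$\lambda_i'-\Lambda\prec\theta\sqrt s$ and $\|y_i-\chi_i\|\prec\theta$, while $|\lambda'_j-\Lambda|\ge\gamma\zeta\sqrt s/2$ for $j\ne i$.*
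2. *$\lambda_0'\ge qn/2$, $\lambda_j'=O(s)$ for $j\ge1$, and $\lambda'_j=O(\sqrt n)$ for $j\ge k$. The component of $\mathbf 1_{T^c}$ orthogonal to $y_0$ has norm $O(1)$.*
3. *$\operatorname{tr}(\lambda-E')^{-1}=nm(\lambda)+O_\prec(1)$, uniformly for $\lambda\in[\gamma s/2,2\gamma s]$.*

The proof is in Appendix B. Write
$$x=x_i,\quad\lambda=\lambda_i,\quad\nu=\nu(\lambda),\quad w_a=\langle x,\chi_a\rangle,\quad h=q\langle x,\mathbf 1\rangle,\quad \eta=1+k/\sqrt s.$$
Note that $\eta=O(\theta\sqrt s)$. Lemma 4.1 with $T=\emptyset$ gives
$$\nu=\gamma s_i+O_\prec(\theta\sqrt s),\qquad w_a=\mathbf 1\{a=i\}+O_\prec(\theta),\qquad h=O(1).\tag{5}$$
The eigenvector equation at $u\in V_a$ is
$$\lambda x(u)=\gamma\sqrt{s_a}\,w_a+h+(Ex)(u).\tag{6}$$

**The reduced resolvent.** For nonempty $T$, the rows outside $T$ give $(\lambda-A)x_{T^c}=\widehat G_{T^c,T}x_T$. Hence
$$x_{T^c}=\alpha y_i+R\,\widehat G_{T^c,T}\,x_T,\qquad R=\sum_{j\ne i}\frac{y_jy_j^\top}{\lambda-\lambda_j'},\qquad\alpha=\langle x,y_i\rangle=1+O_\prec(\theta).\tag{7}$$
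Uniformly for $|\lambda-\Lambda|\le\gamma\zeta\sqrt s/4$, we have
$$\|R\|\prec s^{-1/2},\quad \|R\mathbf 1\|\prec s^{-1/2},\quad\|R\|_F\prec\theta,\quad \sigma^2\operatorname{tr}R=\lambda-\nu+O_\prec(\eta).\tag{8}$$
The first three bounds follow from Lemma 4.1(1),(2), which give $\|R\|_F^2\prec k/s+n/s^2=2k/s$. In the trace, the terms with $j<k$ contribute $O_\prec(k/\sqrt s)$. The matrix $A-E'$ is positive semidefinite of rank at most $k$. By interlacing, the other terms therefore sum to $\operatorname{tr}(\lambda-E')^{-1}+O(k/s)$. Lemma 4.1(3) and the identity $n\sigma^2m=\lambda-\nu$ complete (8).

For fixed $\lambda$, both $R$ and $y_i$ are independent of $E_{T^c,T}$, so Proposition 2.1(1) applies conditionally on $A$. All forms used below are $n^{O(1)}$-Lipschitz in $\lambda$ on the interval in (8). A union bound over a fine grid lets us evaluate them at the random $\lambda=\lambda_i$.

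**Leaving out a vertex.** Let $T=\{u\}$ with $u\in V_a$, where $a$ is arbitrary, and let $\xi=E_{T^c,u}$. By (7),
$$(Ex)(u)=\alpha\langle\xi,y_i\rangle+x(u)\big(E_{uu}+\xi^\top RG_{T^c,u}+\xi^\top R\xi\big).$$
The first term is $Z_{ui}+O_\prec(\theta)$, because $\|y_i-\chi_i\|\prec\theta$. By (8), $\|RG_{T^c,u}\|\prec1$, so $\xi^\top RG_{T^c,u}\prec1$.

The coordinates of $\xi$ have variance $\sigma^2$ outside $V_a$. Moreover,
$$\Big|\sum_{v\in V_a\setminus T}R_{vv}\Big|\le k\|R\|+O(1)\prec\eta.$$
Hanson–Wright thus gives $\xi^\top R\xi=\lambda-\nu+O_\prec(\eta)$. Substituting into (6),
$$(\nu+O_\prec(\eta))\,x(u)=\gamma\sqrt{s_a}\,w_a+h+Z_{ui}+O_\prec(\theta).$$
The right side is $O_\prec(\sqrt s)$. Hence $x(u)\prec s^{-1/2}$ and $\eta x(u)\prec\theta$, and therefore
$$\nu x(u)=\gamma\sqrt{s_a}\,w_a+h+Z_{ui}+O_\prec(\theta).\tag{9}$$
Together with (5) and $\lambda/\nu=1+O(k/s)$, this proves parts 1 and 2 for $i\ge1$.

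**The top eigenvector.** The identity (7) also holds for $i=0$ and $T=\{u\}$. In that case Lemma 4.1(2) gives $\|R\|=O(1/n)$, and shows that $\|x_0-\chi_0\|$, $\|y_0-\chi_0\|$ and $|x_0(u)|$ are all $O(n^{-1/2})$. The bracket in the formula for $(Ex)(u)$ is then $O(1)$, so
$$(Ex_0)(u)=Z_{u0}+O_\prec(n^{-1/2}).$$
Also $\sqrt{s_a}\langle x_0,\chi_a\rangle=s/\sqrt n+O_\prec(k^{-1/2})$ for every $a$. Subtracting two copies of (6) proves part 1 for $i=0$.

**Leaving out a cluster.** Return to $i\ge1$. Let $T=V_a$ with $a>i$, and put $\Xi=E_{T^c,T}$ and $\xi=\Xi\chi_a$. Write $x_T=w_a\chi_a+x^\perp$ with $x^\perp\perp\chi_a$. Subtracting from (9) its average over $T$ gives
$$\nu x^\perp(u)=Z_{ui}+r_u,\qquad r_u\prec\theta.\tag{10}$$
In particular, $\|x^\perp\|_1\prec1$. By (7),
$$\chi_a^\top Ex=\chi_a^\top E_{T,T}x_T+\alpha\langle\xi,y_i\rangle+q\sqrt{s_a}\,w_a\,\xi^\top R\mathbf 1+\xi^\top R\,\Xi x_T .$$
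We estimate the four terms in order.

1. We have $w_a\chi_a^\top E\chi_a\prec\theta$. The vector $Z=(Z_{ui})_{u\in T}$ is independent of $E_{T,T}$, so $\chi_a^\top E_{T,T}Z\prec\sqrt s$. By Cauchy–Schwarz, $\chi_a^\top E_{T,T}r\prec s\theta$. By (10), the first term is $O_\prec(\theta)$.
2. The second term is $W_{ia}+O_\prec(\theta)$, since $y_i$ is independent of $\Xi$ and $\|y_i-\chi_i\|\prec\theta$.
3. The third term is $O_\prec(\sqrt s\,|w_a|\,\|R\mathbf 1\|)=O_\prec(\theta)$.
4. For a fixed unit vector $v\in\mathbb R^T$, Hanson–Wright gives $\xi^\top R\,\Xi v=\sigma^2\langle\chi_a,v\rangle\operatorname{tr}R+O_\prec(\theta)$. Apply this to $\chi_a$ and to every coordinate vector. Since $x^\perp\perp\chi_a$ and $\|x^\perp\|_1\prec1$, the fourth term is $w_a\sigma^2\operatorname{tr}R+O_\prec(\theta)$.

Taking the inner product of (6) with $\chi_a$ and using (8), we obtain
$$\big(\nu-\gamma s_a+O_\prec(\eta)\big)w_a=h\sqrt{s_a}+W_{ia}+O_\prec(\theta).\tag{11}$$

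**Determining $h$.** By (5) and regularity, the coefficient of $w_a$ in (11) is $(1+O_\prec(\theta))\gamma(s_i-s_a)$. So for $a>i$,
$$\gamma\sqrt{s_a}\,w_a=(1+O_\prec(\theta))\sqrt s\,\tau_{ia}h+\tau_{ia}W_{ia}+O_\prec(\theta).$$
We insert this into the identity $\sum_a\sqrt{s_a}\,w_a=h/q=O(1)$. By (5), the clusters $a\le i$ contribute $(1+O_\prec(\theta))\sqrt s$. Hoeffding's inequality gives $\sum_{a>i}\tau_{ia}W_{ia}\prec\sqrt k\le k\theta$. Since all $\tau_{ia}$ are positive, (1) yields
$$h=-\frac{1+O_\prec(\theta)}{\Gamma_i}+O_\prec\Big(\frac\theta{\sqrt s}\Big).\tag{12}$$

By (11) and (12), $w_a\prec1/k+1/\sqrt s$. Hence $\eta w_a\prec1/k+1/\sqrt s+k/s\prec\theta$, and the term $O_\prec(\eta)$ can be dropped from (11). Substituting the result into (9) gives
$$\nu x(u)=\frac{\nu h}{\nu-\gamma s_a}+\tau_{ia}W_{ia}+Z_{ui}+O_\prec(\theta).$$
The random numbers $\nu$ and $h$ are the same for all clusters. For $a,b>i$, we therefore have
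$$\frac{\nu h}{\nu-\gamma s_a}-\frac{\nu h}{\nu-\gamma s_b}=(1+O_\prec(\theta))\,h\,(s_a-s_b)\,\tau_{ia}\tau_{ib}.$$
By (12) and $|s_a-s_b|\prec\sqrt s$, this equals $(1+O_\prec(\theta))\mu_i(a,b)+O_\prec(\theta)$. Multiplying by $\lambda/\nu$ proves part 3. ∎

## Appendix A. Cluster Sizes

*Proof of Lemma 3.1.* We use the original, unsorted labels. With overwhelming probability, all sizes are within $L\sqrt s$ of $s$. Uniformly in that range, Stirling's formula gives, for $r\le4$,
$$\Pr\big[|V_1|=j_1,\dots,|V_r|=j_r\big]=(1+o(1))\prod_{l\le r}\frac{e^{-(j_l-s)^2/2s}}{\sqrt{2\pi s}}.\tag{13}$$
A union bound now gives the first regularity condition.

Choose $t$ with $k\Pr[N(0,1)\ge t]=4D$, so that $t=(1-o(1))\sqrt{2\log k}$. By (13) and Chebyshev's inequality, with probability $1-o(1)$ more than $D$ clusters have size at least $s+t\sqrt s$. The expected number of pairs of such clusters whose sizes differ by less than $\zeta\sqrt s$ is
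$$O\big(D\cdot k\zeta e^{-t^2/2}\big)=O(\zeta D^2\sqrt L)=o(1).$$
This proves the other two conditions.

For part 1, there are at most $n^{o(1)}\sqrt s\min\{\ell,\sqrt s\}$ admissible pairs of values in the range of (13). Each has probability $O(s^{-1}k^{-2\beta^2})$. Summing over the pairs of clusters gives the bound.

For part 2, (13) shows that the count has mean $n^{o(1)}N(\beta,\ell)$, which tends to infinity. In its second moment, disjoint pairs contribute $1+o(1)$ times the squared mean. Pairs sharing one cluster contribute at most $N(\beta,\ell)^2k^{-(1-\beta^2)+o(1)}$. This is negligible, because the hypothesis forces $\beta<1$. Chebyshev's inequality finishes the proof. ∎

## Appendix B. Locating the Leading Eigenpairs

We prove Lemma 4.1. Sizes and indicator vectors now refer to the clusters that remain after deleting $T$, which have $n'=n(1-O(1/k))$ vertices in total. Deleting a vertex changes one size by 1 and one indicator by $O(s^{-1/2})$, which does not affect the statements.

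Let $U$ have the indicators $\chi_b$ as columns. Then
$$A=UMU^\top+E',\qquad M=\gamma\operatorname{diag}(s_b)+q\,zz^\top,\qquad z=(\sqrt{s_b})_b.$$

**The resolvent of the noise.** Let $Q=(\lambda-E')^{-1}$. We claim that, uniformly for $\lambda\in[\gamma s/2,2\gamma s]$,
$$\|U^\top QU-mI\|\prec\sqrt k/s^2,\qquad Q_{uu}-m\prec s^{-2}.\tag{14}$$

First, for fixed $t\ge2$,
$$\big\|\mathbb E(E')^t-c_t(n\sigma^2)^{t/2}I\big\|=O(n^{t/2}/k).\tag{15}$$
To see this, expand the entries over walks of length $t$. A walk contributes only if it uses each of its edges at least twice.

- A walk between distinct endpoints uses some edge an odd number of times, so it visits at most $(t-3)/2$ other vertices. The off-diagonal part therefore has norm $O(n^{(t-1)/2})$.
- Closed walks other than doubled trees contribute $O(n^{(t-1)/2})$ to a diagonal entry.
- There are $c_t$ shapes of doubled trees. Each has $n^{t/2}(1+O(1/k))$ labelings, and all but an $O(1/k)$ fraction of them have weight $\sigma^t$.

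Since $k\le\sqrt n$, this proves (15).

Let $\mathcal K$ be the convex set of symmetric matrices of norm at most $C_0\sqrt n$. Since $\sqrt n/s=n^{-\Omega(1)}$, a bounded number of terms of $\sum_t(E')^t\lambda^{-t-1}$ approximate $Q$ to within $s^{-2}$ on $\mathcal K$. By (15), this truncated series has mean $mI+O(s^{-2})$ in operator norm.

For a unit vector $v$, the map $E'\mapsto v^\top Qv$ is convex and $O(s^{-2})$-Lipschitz on $\mathcal K$ in Frobenius norm. Extend it by infimal convolution to a convex function on all symmetric matrices with the same Lipschitz constant. As $\Pr[E'\notin\mathcal K]=O(e^{-n})$, the extension has mean $m+O(s^{-2})$. Talagrand's inequality gives
$$\Pr\big[E'\in\mathcal K,\ |v^\top Qv-m|>C(1+y)s^{-2}\big]\le Ce^{-y^2}.$$
Take $y=L$ for the coordinate vectors. Take $y=2\sqrt k$ for a $\frac14$-net, of size at most $9^k$, of the unit sphere in the range of $U$. A union bound over a fine grid of $\lambda$ proves (14). Summing the diagonal entries proves part 3, because $n/s^2=o(1)$ and $(n-n')m=O(1)$.

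**The spectrum of $M$.** Let $\nu_0\ge\nu_1\ge\cdots$ be the eigenvalues of $M$. They interlace the diagonal entries $\gamma s_b$, so $\gamma s_{j+1}\le\nu_j\le\gamma s_j$ for $j\ge1$. For $1\le j\le i$ these inequalities are strict, and the secular equation [BNS78] reads
$$\sum_{b\le j}\frac{s_b}{\gamma s_b-\nu_j}=\sum_{b>j}\frac{s_b}{\nu_j-\gamma s_b}-\frac1q\ge ck\sqrt{s/L}.$$
The left side is at most $2Ds/(\gamma s_j-\nu_j)$. Hence $\gamma s_j-\nu_j\prec\sqrt s/k$. By regularity, every eigenvalue other than $\nu_i$ is at distance at least $(1-o(1))\gamma\zeta\sqrt s$ from $\gamma s_i$.

The eigenvector for $\nu_i$ is proportional to $(\sqrt{s_b}/(\nu_i-\gamma s_b))_b$. Each of its other entries is $O_\prec(1/k)$ times the $i$-th. After normalization it is therefore within $O_\prec(k^{-1/2})$ of the $i$-th coordinate vector.

**From $M$ to $A$.** Put $K=U^\top QU$. By (14), $\|K^{-1}-\nu(\lambda)I\|\prec\sqrt k$. We have $\lambda-A=Q^{-1}-UMU^\top$ with $Q$ positive definite. By Sylvester's law of inertia, the number of eigenvalues of $A$ above $\lambda$ equals the number of positive eigenvalues of $M-K^{-1}$. Weyl's inequality now gives
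$$\nu(\lambda_j')=\nu_j+O_\prec(\sqrt k)\qquad(1\le j\le i+1).$$
Since $\nu(\Lambda)=\gamma s_i$ and $\sqrt k\le\theta\sqrt s$, the eigenvalue statements of part 1 follow.

For the eigenvector, take $\lambda=\lambda_i'$ and $w=U^\top y_i$. From $y_i=QUMw$ we get $K^{-1}w=Mw$, so $\|(M-\nu(\lambda))w\|\prec\sqrt k$. The component of $w$ orthogonal to the eigenvector for $\nu_i$ is thus $O_\prec(\sqrt{k/s})$. Also
$$\|y_i-Uw\|\le\|E'\|/\lambda=O(\sqrt{k/s}).$$
Hence $\|y_i-\chi_i\|\prec\theta$, which completes part 1.

For part 2, the Rayleigh quotient of $\mathbf 1$ gives $\lambda_0'\ge qn/2$, and Weyl's inequality gives the other eigenvalue bounds. Finally,
$$\|(A-(qn'+\gamma s)I)\mathbf 1\|\le\big(\gamma\max_b|s_b-s|+\|E'\|\big)\sqrt n=O(n).$$
Every eigenvalue other than $\lambda_0'$ is at distance at least $qn/2$ from $qn'+\gamma s$. So the component of $\mathbf 1$ orthogonal to $y_0$ has norm $O(1)$. ∎
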